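\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{\bf The Worst-Case Dimension of Disjunctive Hierarchical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{OS} proved that the dimension of disjunctive hierarchical games, and hence of complete simple games, can be exponential in the number $n$ of players. Their lower bound has order $3^{n/6}$, and \cite{Kurz} raised it to order $2^{n/2}/n^{3/2}$. We show that the largest dimension of a disjunctive hierarchical game with $n$ players is
\[
2^n\exp\bigl(-(c+o(1))\,n^{1/3}(\ln n)^{2/3}\bigr),\qquad c=\tfrac12(3\pi^2)^{1/3},
\]
and that explicit games with two players on each level have dimension of this form. We extend the formula to games with at most $m$ levels, uniformly in $m$. For fixed $m$ we find the largest dimension up to a constant factor.
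\end{abstract}

\begin{keyword}
simple game \sep complete game \sep hierarchical game \sep dimension \sep random walk
\end{keyword}
\end{frontmatter}

\section{Introduction}

A simple game records which groups of players are able to carry a decision. Such games model voting bodies and access structures in secret sharing, and a basic question is how compactly they can be written down. A weighted game needs only a quota and one weight for each player. Every simple game is an intersection of weighted games, and the least number required is its \emph{dimension} \citep{TZ93,TZ99}. With $n$ players the dimension never exceeds $2^n$, and it can reach $\frac1n\binom{n}{\lfloor n/2\rfloor}$ \citep{ZT,OKM}.

A game is complete if its players can be ranked by their usefulness to coalitions. Prominent examples are the disjunctive hierarchical games of \cite{Simmons}. Here the players are divided into levels of seniority, and a coalition wins if, for some $i$, it has enough members on the top $i$ levels. \cite{FP} asked how fast the dimension of complete games can grow. \cite{GHS} asked for the dimension of disjunctive hierarchical games, or for an upper bound on it.

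\cite{OS} answered the first question by constructing disjunctive hierarchical games with $(2m-1)k$ players and dimension at least $k^{m-1}$. The best choice, $k=3$, gives a bound of order $3^{n/6}$ with levels of bounded size. \citet[Theorem 3.7]{Kurz} obtained a bound of order $2^{n/2}/n^{3/2}$ with two large levels. This is the best earlier bound for hierarchical games that we know of. Kurz also gave a counting argument, which yields complete games of dimension $2^n/n^{O(1)}$. That argument exhibits no particular game, and it does not apply to hierarchical games, of which there are too few.

In this paper we prove matching lower and upper bounds. Let $D(n,m)$ be the largest dimension of a disjunctive hierarchical game with $n$ players and at most $m$ levels. Our main result, Theorem~\ref{main}, states that, uniformly in $m$,
\[
\ln\frac{2^n}{D(n,m)}=(1+o(1))\left(\frac nm\ln 2+\frac{(3\pi^2)^{1/3}}{2}\,n^{1/3}(\ln n)^{2/3}\right).
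\]
With no restriction on $m$ the base of the exponential growth is therefore $2$, and we show that levels of size two suffice to reach it. At the same time, hierarchical games fall short of the worst complete games by a superpolynomial factor. For fixed $m\ge2$, Theorem~\ref{fixed} determines $D(n,m)$ up to a constant factor.

The earlier lower bounds use only losing coalitions that are one player short of every threshold. We view a coalition as a walk and use walks confined to a strip. A wider strip contains more walks, but it also allows a single weighted game to account for more of them. The second term above balances these two effects. A balance of this kind is familiar from the work of \cite{DV} on the range of a random walk. Our lower bound contradicts an upper bound stated by O'Dwyer and Slinko, and Section~4 explains the discrepancy.

\section{Preliminaries}

\noindent\textbf{Simple and Hierarchical Games.}
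\medskip

The set of players is $P=[n]=\{1,\ldots,n\}$, and its subsets are \emph{coalitions}. A \emph{simple game} declares each coalition winning or losing, so that the empty coalition loses and supersets of winning coalitions win. It is \emph{weighted} if there are weights $w_p\ge0$ and a quota $q>0$ such that $X$ wins exactly when $w(X)=\sum_{p\in X}w_p\ge q$.

\begin{definition}
Let $0=N_0<N_1<\cdots<N_m=n$ and $0<k_1<\cdots<k_m$ be integers. In the disjunctive hierarchical game with levels $P_i=\{N_{i-1}+1,\ldots,N_i\}$ and thresholds $k_i$, a coalition $X$ wins if and only if $|X\cap[N_i]|\ge k_i$ for some $i$.
\end{definition}

We write $n_i=|P_i|$ and call $(|X\cap P_1|,\ldots,|X\cap P_m|)$ the \emph{model} of $X$. The \emph{slacks} and the \emph{walk} of $X$ are
\[
\sigma_i(X)=k_i-1-|X\cap[N_i]|,\qquad Z_X(t)=2|X\cap[t]|-t\quad(0\le t\le n).
\]
Thus $X$ loses if and only if all its slacks are non-negative. For a uniformly random $X$, the walk $Z_X$ is a simple random walk.

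\medskip
\noindent\textbf{Dimension as a Covering Number.}
\medskip

The dimension $\dim G$ is the least number of weighted games on $P$ such that a coalition wins in $G$ exactly when it wins in all of them.

\begin{definition}
A cell of $G$ is a family $\{Y\subseteq P: w(Y)\le\theta\}$, with non-negative weights and $\theta\ge0$, all of whose members lose in $G$.
\end{definition}

The cells are precisely the families of losing coalitions of those weighted games in which all winning coalitions of $G$ win. Hence $\dim G$ is the least number of cells covering the losing coalitions of $G$. Cells are closed under taking subsets, so it is enough to cover the maximal losing coalitions.

Suppose that $U\cap V=X\cap Y$ and $U\cup V=X\cup Y$, and that $U$ and $V$ both win. Then no cell contains both $X$ and $Y$, since $w(U)+w(V)=w(X)+w(Y)$. We call this the \emph{trade criterion} \citep{TZ99,KN}.

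For $X,F\subseteq P$ put
\[
\mathcal L(X,F)=\{Y\subseteq X\cup F:\ |Y\cap F|\le|X\cap F|\}.
\]
This family depends only on $F$, $X\setminus F$ and $|X\cap F|$. It has the form $\{Y:w(Y)\le|X\cap F|\}$, with weight $0$ on $X\setminus F$, weight $1$ on $F$ and weight $n+1$ elsewhere. So it is a cell whenever all its members lose. The next bound is contained in \citet[Lemma 3.1]{Kurz}.

\begin{proposition}\label{onelevel}
A disjunctive hierarchical game has dimension at most $2^{n-n_i}$ for every $i$.
\end{proposition}

\begin{proof}
If $X$ loses, then $\mathcal L(X,P_i)$ is a cell. For each value of $X\setminus P_i$ we need only the largest of these cells.
\end{proof}

\noindent\textbf{Two Classical Results and Some Notation.}
\medskip

\begin{theorem}[\citealp{Kleitman}]\label{kleitman}
Let $N>2r\ge2$. If $|Y\triangle Y'|\le2r$ for all members $Y,Y'$ of a family of subsets of an $N$-set, then the family has at most $\sum_{i\le r}\binom Ni\le(eN/r)^r$ members.
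\end{theorem}

We also use the inequality of \cite{Hoeffding} in its maximal form. For a simple random walk $Z$ starting at $0$,
\begin{equation}\label{hoeffding}
\Pr\bigl(\max_{t\le B}Z(t)\ge\delta\bigr)\le e^{-\delta^2/(2B)}\qquad(\delta>0).
\end{equation}

From now on $n$ is sufficiently large. Asymptotic notation refers to $n\to\infty$ and is uniform in all other parameters, except where $m$ is declared fixed. We put
\[
\Lambda=n^{1/3}(\ln n)^{2/3},\qquad c=\tfrac12(3\pi^2)^{1/3}=1.5468\ldots
\]
Differentiation gives
\begin{equation}\label{min}
\min_{\alpha>0}\left(\frac{\alpha\ln n}{3}+\frac{\pi^2n}{2\alpha^2}\right)=c\Lambda,
\quad\text{attained at }\alpha=\left(\frac{3\pi^2n}{\ln n}\right)^{1/3}.
\end{equation}

\section{The Main Results}

\noindent\textbf{A Lower Bound.}
\medskip

A \emph{majority hierarchy} is a disjunctive hierarchical game in which all levels have even size and $k_i=N_i/2+1$. In such a game $X$ wins if and only if $Z_X(N_i)>0$ for some $i$.

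\begin{example}
Let the levels be $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. The losing coalitions $\{1,3,5\}$ and $\{2,4,6\}$ lie in no common cell, because they can be traded for the winning coalitions $\{1,2\}$ and $\{3,4,5,6\}$.
\end{example}

All our trades follow this pattern: one coalition receives enough senior players to win, and the other receives the junior ones.

Fix a majority hierarchy $H$ whose largest level has $s$ players, and put
\[
a=\bigl\lfloor(3\pi^2n/\ln n)^{1/3}\bigr\rfloor,\qquad T=\lceil n^{2/3}\ln n\rceil.
\]
Note that $a\ln n=\Theta(\Lambda)$. Group consecutive levels into \emph{windows}, closing a window as soon as it has at least $T$ players or the players run out. There are at most $n/T+1$ windows, and each has an even number of players, at most $T+s$.

Let $S$ consist of all coalitions $X$ such that $-a\le Z_X(t)\le0$ for all $t$, and $Z_X(t)=0$ at the end of every window. All members of $S$ lose.

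\begin{lemma}\label{count}
$|S|\ge2^n\exp\bigl(-\pi^2n/(2a^2)-o(\Lambda)\bigr)$.
\end{lemma}

\begin{proof}
Within a window of $\ell$ players we must choose a closed walk of length $\ell$ from an end vertex of the path with $a+1$ vertices. The adjacency matrix of this path has eigenvalues $2\cos\frac{j\pi}{a+2}$ and eigenvectors $\bigl(\sin\frac{jx\pi}{a+2}\bigr)_{x=1}^{a+1}$, for $1\le j\le a+1$. The number of choices is therefore
\[
\frac2{a+2}\sum_{j=1}^{a+1}\sin^2\frac{j\pi}{a+2}\left(2\cos\frac{j\pi}{a+2}\right)^{\ell}
\ge\frac1{(a+2)^3}\left(2\cos\frac{\pi}{a+2}\right)^{\ell}.
\]
Here we kept only the first term, as we may because $\ell$ is even. Now multiply over the windows, using $\ln\cos x=-(1+o(1))x^2/2$ as $x\to0$ and $(n/T+1)\ln(a+2)=O(n^{1/3})=o(\Lambda)$.
\end{proof}

\begin{lemma}\label{trade}
Let $X,Y\in S$ lie in a common cell, and let $E=X\triangle Y$. Then
\begin{itemize}
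\item[(i)] there is a window outside which $E$ has at most $2$ elements;
\item[(ii)] there is a level outside which $E$ has at most $2a+2$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z=(Z_X+Z_Y)/2$. Let $t$ be the end of a level and let $b\ge0$ be an integer. We claim that
\begin{equation}\label{claim}
z(t)\ge-b\ \text{ and }\ |E\cap[t]|\ge b+1\quad\Longrightarrow\quad|E\setminus[t]|\le b+2.
\end{equation}
Suppose not. Form coalitions $U,V\supseteq X\cap Y$ by dividing $E$ between them, and write $\Delta(x)=|U\cap[x]|-|V\cap[x]|$. Then $Z_U=z+\Delta$ and $Z_V=z-\Delta$. We can divide $E\cap[t]$ so that $\Delta(t)$ is $b+1$ or $b+2$, according to parity. Give all of $E\setminus[t]$ to $V$. Then $Z_U(t)\ge1$ and $Z_V(n)=-\Delta(n)\ge1$. So both $U$ and $V$ win, contrary to the trade criterion.

Both statements are trivial if $E$ is empty. Otherwise, for (i), apply \eqref{claim} with $b=0$ at the end of the first window meeting $E$. For (ii) we may assume $|E|>a$. Take the least $i$ with $|E\cap[N_i]|>a$ and apply \eqref{claim} with $b=a$ and $t=N_i$. Then $E$ has at most $a$ elements before $P_i$ and at most $a+2$ after it.
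\end{proof}

\begin{lemma}\label{small}
A cell of $H$ contains at most $\exp\bigl(s\ln2+\frac13a\ln n+o(s+\Lambda)\bigr)$ members of $S$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of members of $S$ in the cell, and fix $X\in\mathcal A$. Put $d=2a+2$ and $\tau=\lceil\ln n\rceil$. For $Y\in\mathcal A$ let $E_Y=X\triangle Y$, and choose a window $Q$ and a level $P_i$ for $E_Y$ as in Lemma~\ref{trade}. Call a level other than $P_i$ \emph{heavy} if it contains more than $d/\tau$ elements of $E_Y$. There are fewer than $\tau$ heavy levels. The \emph{record} of $Y$ consists of
\begin{itemize}
\item the window $Q$ and the set $E_Y\setminus Q$;
\item the level $P_i$ and the set $E_Y\cap P_i$;
\item the heavy levels and the part of $E_Y$ lying in them.
\end{itemize}
The number of possible records is at most
\[
(n+1)^{\tau+4}\,2^s\sum_{j\le d}\binom{\tau s}{j}\le(n+1)^{\tau+4}\,2^s\bigl(e(1+\tau s/d)\bigr)^d .
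\]
The logarithm of the last factor is $O(a\ln\ln n)=o(\Lambda)$ if $s\le a\ln^2n$, and it is $O(a\ln n)=o(s)$ otherwise. So there are at most $\exp(s\ln2+o(s+\Lambda))$ records.

Let $Y,Y'\in\mathcal A$ have the same record. Then $Y\triangle Y'=E_Y\triangle E_{Y'}$ lies in $Q$. It misses $P_i$ and the heavy levels, and so it has at most $2d/\tau$ elements in every level. Lemma~\ref{trade}(ii), now applied to $Y$ and $Y'$, gives
\[
|Y\triangle Y'|\le d+2d/\tau\le2r,\qquad\text{where } r=\lceil d/2+d/\tau\rceil=(1+o(1))a.
\]
We apply Theorem~\ref{kleitman} to the sets $Y\cap Q$, enlarging the ground set to size $T+s$. It shows that at most $(e(T+s)/r)^r$ members of $\mathcal A$ share a record. If $s\le T$, the logarithm of this number is $(\frac13+o(1))a\ln n$, since $T/r=n^{1/3+o(1)}$. If $s>T$, it is $O(a\ln n)=o(s)$.
\end{proof}

\begin{proposition}\label{lower}
A majority hierarchy with $n$ players and levels of size at most $s$ has dimension at least $2^n\exp\bigl(-(1+o(1))(s\ln2+c\Lambda)\bigr)$.
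\end{proposition}

\begin{proof}
The cells must cover $S$. Divide the bound of Lemma~\ref{count} by that of Lemma~\ref{small}, and use \eqref{min} and the choice of $a$.
\end{proof}

\noindent\textbf{An Upper Bound.}
\medskip

We now allow arbitrary levels and thresholds. We first show that a coalition with large slack on an interval of players lies in a large cell.

\begin{lemma}\label{cell}
Let $X$ be a losing coalition and $Q$ an interval of players containing a level $P_i$. Suppose that $\sigma_h(X)\ge r$ whenever $N_h\in Q$ and $N_h\ne\max Q$. Let $F=F^-\cup P_i\cup F^+\subseteq Q$, where $F^-$ precedes $P_i$, $F^+$ follows $P_i$, and
\[
|F^-\setminus X|\le r,\qquad|F^+\cap X|\le r.
\]
Then $\mathcal L(X,F)$ is a cell.
\end{lemma}

\begin{proof}
Let $Y\in\mathcal L(X,F)$ and $t=N_h$. Since $Y\setminus F\subseteq X$,
\[
|Y\cap[t]|-|X\cap[t]|\le|Y\cap F\cap[t]|-|X\cap F\cap[t]|.
\]
If $[t]$ contains $Q$ or is disjoint from it, the right side is at most $0$. Otherwise $\sigma_h(X)\ge r$. If $h<i$, the right side is at most $|F^-\setminus X|\le r$. If $h\ge i$, it is at most $|X\cap F|-|X\cap F\cap[t]|\le|F^+\cap X|\le r$. In every case $\sigma_h(Y)\ge0$.
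\end{proof}

The sets $F^\pm$ will come from an asymmetric covering code. The following standard estimate is a variant of \citet[Proposition 10]{CEK}. We use the convention $0^0=1$.

\begin{lemma}\label{code}
Let $\ell\ge3$ and $0\le r\le\ell/(8\ln\ell)$ be integers. There is a family of at most $3\ell\,2^\ell(4r/\ell)^r$ subsets of $[\ell]$ such that every $A\subseteq[\ell]$ is contained in a member $F$ with $|F\setminus A|\le r$.
\end{lemma}

\begin{proof}
Put $p=\ell(4r/\ell)^r$. If $p\ge1$, take all subsets. Otherwise select each subset independently with probability $p$, and then add all sets left uncovered. A set of size at most $3\ell/4$ has at least $(\ell/(4r))^r$ supersets with $r$ more elements, so it is uncovered with probability at most $e^{-\ell}$. By \eqref{hoeffding}, the proportion of larger sets is at most $e^{-\ell/8}\le\ell^{-r}\le p$. The expected size of the family is thus at most $3p2^\ell$.
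\end{proof}

The next lemma controls a random walk in a strip whose position may change with time. Let $K$ be the operator $(Kf)(x)=\frac12(f(x-1)+f(x+1))$ on square-summable real functions on $\mathbb Z$, and let $\|\cdot\|$ be the Euclidean norm.

\begin{lemma}\label{strip}
Let $I$ be a real interval of length $v$, let $\delta\ge1$, and put $\alpha=v+2\delta$. If $f$ vanishes outside $I$, then for every positive integer $B$
\[
\|K^Bf\|^2\le\Bigl(e^{-\pi^2B/\alpha^2}+\frac\alpha\delta\,e^{-\delta^2/(4B)}\Bigr)\|f\|^2 .
\]
\end{lemma}

\begin{proof}
We use Schur's test. Let $\kappa$ be the distribution of a simple random walk after $2B$ steps, so that $\|K^Bf\|^2=\sum_{x,y\in I}\kappa(x-y)f(x)f(y)$. Put $\phi(x)=\cos(\pi(x-x_0)/\alpha)$, where $x_0$ is the midpoint of $I$. Then
\[
\sum_{y\in\mathbb Z}\kappa(x-y)\phi(y)=\cos^{2B}(\pi/\alpha)\,\phi(x).
\]
We have $\phi\ge\sin(\pi\delta/\alpha)\ge2\delta/\alpha$ on $I$. Also $\phi\ge0$ within distance $\delta$ of $I$, and $\phi\ge-1$ everywhere. Let $\lambda$ be the factor in the statement. By \eqref{hoeffding} and the inequality $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, every integer $x\in I$ satisfies
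\[
\sum_{y\in I}\kappa(x-y)\phi(y)\le e^{-\pi^2B/\alpha^2}\phi(x)+2e^{-\delta^2/(4B)}\le\lambda\phi(x).
\]
It remains to multiply $2f(x)f(y)\le f(x)^2\phi(y)/\phi(x)+f(y)^2\phi(x)/\phi(y)$ by $\kappa(x-y)$ and sum over $x,y\in I$.
\end{proof}

\begin{proposition}\label{upper}
A disjunctive hierarchical game with $n$ players and at most $m$ levels has dimension at most
\begin{equation}\label{target}
2^n\exp\Bigl(-(1-o(1))\Bigl(\frac nm\ln2+c\Lambda\Bigr)\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Put
\[
R=\lceil\Lambda\ln n\rceil,\quad\delta=\frac{\Lambda}{\ln^2n},\quad
B=\Bigl\lfloor\frac{\delta^2}{\ln^2n}\Bigr\rfloor,\quad
\ell=\Bigl\lfloor\frac B{\ln n}\Bigr\rfloor,\quad J=\Bigl\lfloor\frac nB\Bigr\rfloor .
\]
Thus $R$ and $\delta$ are $n^{1/3+o(1)}$, while $B$ and $\ell$ are $n^{2/3+o(1)}$.

The largest level has size $s\ge n/m$. If $s\ge R$, then $\Lambda=o(s)$ and Proposition~\ref{onelevel} gives \eqref{target}. So we assume that all levels have fewer than $R$ players. In particular, $n/m<R$.

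\smallskip
\emph{Step 1: sorting the losing coalitions.}
For $j\in[J]$ define the \emph{block} $Q_j=\{(j-1)B+1,\ldots,jB\}$. Let $A_j^-$ be its first $\ell$ players and $A_j^+$ its last $\ell$ players. The levels lying wholly between $A_j^-$ and $A_j^+$ contain at least $B-2\ell-2R=(1-o(1))B$ players. Let $m_j$ be the number of these levels, let $M_j$ be a largest one, and put $s_j=|M_j|$. Then $s_j\ge(1-o(1))B/m_j$ and $\sum_jm_j\le m$. By convexity of $1/x$,
\begin{equation}\label{sbar}
\bar s:=\frac1J\sum_{j}s_j\ge(1-o(1))\frac{JB}m=(1-o(1))\frac nm .
\end{equation}

For a losing coalition $X$ define
\[
r_j(X)=\min\Bigl(R,\ \min_{i:\,N_i\in Q_j}\sigma_i(X)\Bigr),\qquad
g_j(X)=s_j\ln2+\tfrac23r_j(X)\ln n.
\]
Let $L_{j,R}$ be the set of losing $X$ with $r_j(X)=R$. For $0\le r<R$, let $L_{j,r}$ be the set of losing $X$ with $r_j(X)=r$ such that $r_h(X)<R$ and $g_h(X)\le g_j(X)$ for all $h\in[J]$. These sets contain all losing coalitions, and there are at most $n^2$ of them. Factors $n^{O(1)}$ are absorbed by \eqref{target}, so it suffices to cover one non-empty set $L_{j,r}$. Fix such a set and put
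\[
g=s_j\ln2+\tfrac23r\ln n.
\]

\smallskip
\emph{Step 2: the cover.}
Call $(X\setminus Q_j,\,|X\cap Q_j|)$ the \emph{outline} of $X$. Let $\omega$ be the number of distinct outlines of members of $L_{j,r}$. Place a copy of the family from Lemma~\ref{code} on each of $A_j^-$ and $A_j^+$. For $X\in L_{j,r}$ choose from these copies sets
\[
F^-\supseteq A_j^-\cap X,\qquad F^+\supseteq A_j^+\setminus X,
\]
each with at most $r$ extra elements. Put $F=F^-\cup M_j\cup F^+$. By Lemma~\ref{cell}, $\mathcal L(X,F)$ is a cell, and it contains $X$.

The set $X\setminus F$ misses $A_j^-$ and meets $A_j^+$ in $A_j^+\setminus F^+$. Hence the cell is determined by $F^-$, $F^+$, the outline of $X$, and the part of $X$ in $Q_j\setminus(A_j^-\cup M_j\cup A_j^+)$. Since $4r/\ell\le n^{-1/3+o(1)}$, the number of cells used is at most
\begin{equation}\label{cells}
\omega\,2^{B-2\ell-s_j}\bigl(3\ell\,2^\ell(4r/\ell)^r\bigr)^2\le9n^2\,\omega\,2^Be^{-(1-o(1))g}.
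\end{equation}
If $r=R$, the trivial bound $\omega\le(B+1)2^{n-B}$ finishes the proof, because $g\ge\frac23R\ln n$ while $\frac nm\ln2+c\Lambda=O(R)$. Assume from now on that $r<R$.

\smallskip
\emph{Step 3: counting outlines.}
For $h\in[J]$ put
\[
u_h=\frac{3(g-s_h\ln2)}{\ln n},\qquad\alpha_h=u_h+4\delta,\qquad
b_h=\min_{i:\,N_i\in Q_h}\bigl(2k_i-2-N_i\bigr).
\]
Let $X\in L_{j,r}$. From $g_h(X)\le g$ we get $u_h\ge2r_h(X)\ge0$. We also have
\[
Z_X(N_i)=2k_i-2-N_i-2\sigma_i(X).
\]
So $Z_X(N_i)\le b_h$ when $i$ attains the minimum defining $b_h$, and $Z_X(N_i)\ge b_h-u_h$ when $i$ attains the minimum defining $r_h(X)$.

Call $Q_h$ \emph{calm} if $|Z_X(t)-Z_X((h-1)B)|\le\delta$ for all $t\in Q_h$. We have shown that every $X\in L_{j,r}$ satisfies, for every $h$, the condition
\begin{equation}\label{pass}
Q_h\text{ is not calm},\quad\text{or}\quad Z_X((h-1)B)\in I_h:=[\,b_h-u_h-\delta,\ b_h+\delta\,].
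\end{equation}
For $h\ne j$ this condition depends only on the outline of $X$.

Fix $|X\cap Q_j|$ and choose $X\setminus Q_j$ uniformly at random. Let $\mu_h(x)$ be the probability that $Z_X(hB)=x$ and that \eqref{pass} holds for all indices in $[h]\setminus\{j\}$. Then $\|\mu_0\|=1$, and $\mu_j$ is a translate of $\mu_{j-1}$. For $h\ne j$ we have, pointwise,
\[
0\le\mu_h\le K^B(\mathbf 1_{I_h}\mu_{h-1})+\nu*\mu_{h-1},
\]
where $\nu(x)$ is the probability that a block is not calm and the walk changes by $x$ across it. By \eqref{hoeffding} the total mass of $\nu$ is at most $2e^{-\delta^2/(2B)}$. Lemma~\ref{strip} and the triangle inequality give
\begin{align*}
\|\mu_h\|&\le\Bigl(\bigl(e^{-\pi^2B/\alpha_h^2}+\tfrac{\alpha_h}{\delta}e^{-\delta^2/(4B)}\bigr)^{1/2}+2e^{-\delta^2/(2B)}\Bigr)\|\mu_{h-1}\|\\
&\le(1+1/n)\,e^{-\pi^2B/(2\alpha_h^2)}\|\mu_{h-1}\|.
\end{align*}
The second line uses $\delta^2/B\ge\ln^2n$, $\alpha_h/\delta\le n$ and $\pi^2B/\alpha_h^2\le1$. The last of these also lets us insert the missing factor for $h=j$ at constant cost.

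The total mass of $\mu_J$ is at most $\sqrt{2n+1}\,\|\mu_J\|$. Summing over the $B+1$ values of $|X\cap Q_j|$, we obtain
\begin{equation}\label{outlines}
\omega\le n^{O(1)}2^{n-B}\exp\Bigl(-\sum_{h=1}^J\frac{\pi^2B}{2\alpha_h^2}\Bigr)
\le n^{O(1)}2^{n-B}\exp\Bigl(-\frac{\pi^2JB}{2\bar\alpha^2}\Bigr),
\end{equation}
where $\bar\alpha$ is the mean of the $\alpha_h$ and we used the convexity of $1/x^2$.

\smallskip
\emph{Step 4: the balance.}
By \eqref{cells} and \eqref{outlines}, the number of cells is at most
\[
n^{O(1)}2^n\exp\Bigl(-(1-o(1))\Bigl(g+\frac{\pi^2n}{2\bar\alpha^2}\Bigr)\Bigr).
\]
Averaging the definition of $u_h$ over $h$ gives $g=\bar s\ln2+\frac13(\bar\alpha-4\delta)\ln n$. Since $\delta\ln n=o(\Lambda)$, it follows from \eqref{min} that
\[
g+\frac{\pi^2n}{2\bar\alpha^2}\ge\bar s\ln2+c\Lambda-o(\Lambda).
\]
Together with \eqref{sbar}, this proves \eqref{target}.
\end{proof}

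\noindent\textbf{The Worst-Case Growth.}
\medskip

The two bounds now combine to give our main result.

\begin{theorem}\label{main}
As $n\to\infty$, uniformly for $1\le m\le n$,
\[
D(n,m)=2^n\exp\Bigl(-(1+o(1))\Bigl(\frac nm\ln2+c\,n^{1/3}(\ln n)^{2/3}\Bigr)\Bigr),
\]
where $c=\frac12(3\pi^2)^{1/3}$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{upper}. For even $n$ there is a majority hierarchy with at most $m$ levels, each of size at most $2\lceil n/(2m)\rceil\le n/m+2$, and Proposition~\ref{lower} gives the lower bound. For odd $n$, take this game for $n-1$ and add a player to its last level. Deleting the new player from a representation of the larger game gives a representation of the smaller one, so the dimension does not decrease.
\end{proof}

The two terms are comparable when $m$ has order $(n/\ln n)^{2/3}$. Beyond this range the number of levels no longer affects the formula.

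\begin{corollary}\label{bounded}
The largest dimension of a disjunctive hierarchical game with $n$ players is $2^n\exp\bigl(-(c+o(1))n^{1/3}(\ln n)^{2/3}\bigr)$. Every sequence of majority hierarchies with levels of bounded size has dimension of this form. One example has $n/2$ levels of two players and thresholds $2,3,\ldots,n/2+1$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{main} with $m=n$, and Proposition~\ref{lower} with bounded $s$.
\end{proof}

\noindent\textbf{A Fixed Number of Levels.}
\medskip

For fixed $m$ the error term in Theorem~\ref{main} can be reduced to a constant factor. The lower bound below extends the two-level construction of \cite{Kurz} and uses checksums in the manner of \cite{GS}. The use of Hamming codes for upper bounds on dimension is due to \cite{Olsen}.

\begin{theorem}\label{fixed}
For every fixed $m\ge2$, with constants depending on $m$,
\[
D(n,m)=\Theta\bigl(2^{n-n/m}\,n^{-(m-1)(m+2)/(2m)}\bigr).
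\]
In particular, $D(n,2)=\Theta(2^{n/2}/n)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take $n_1=\cdots=n_{m-1}=\lfloor(n-\log_2n)/m\rfloor$, so that $n_m=n_1+\log_2n+O(1)$. Put $x_i=\lfloor n_i/2\rfloor$, $k_i=x_1+\cdots+x_i+1$ and $q_i=\binom{n_i}{x_i}$. Then
\[
q_1=\Theta(2^{n/m}n^{-1/m-1/2}),\qquad M:=\max(nq_1,q_m)=\Theta(q_m).
\]
The $q_1^{m-1}q_m$ coalitions with model $(x_1,\ldots,x_m)$ all lose. We colour them at random.

For each $i<m$ choose a uniformly random injection $\psi_i:P\to\mathbb Z_{2n}$, and put $\Psi_i(X)=\sum_{p\in X\setminus P_i}\psi_i(p)$. For each $X$ choose $\rho(X)$ uniformly from $\Gamma=\lceil2mM/n^{m-1}\rceil$ values. All these choices are independent. The colour of $X$ is $(\Psi_1(X),\ldots,\Psi_{m-1}(X),\rho(X))$, so there are $O(M)$ colours.

If $X$ and $Y$ differ at a player $p\notin P_i$, then $\Pr(\Psi_i(X)=\Psi_i(Y))\le1/n$. Indeed, given the other values of $\psi_i$, at most one of the $n+1$ possible values of $\psi_i(p)$ gives equality. Call $X$ \emph{spoiled} if another coalition of its colour differs from it on just one level. This has probability at most
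\[
\frac{(m-1)q_1n^{-(m-2)}+q_mn^{-(m-1)}}{\Gamma}\le\frac12 .
\]
Hence, for some colouring, $\Omega(q_1^{m-1})$ unspoiled coalitions share a colour.

Let $X\ne Y$ be two of them, and let $P_i$ be the first level on which they differ. They also differ after $P_i$, so $i<m$. If they differed there by the exchange of a single pair of players, then $\Psi_i(X)\ne\Psi_i(Y)$, as $\psi_i$ is injective. So $X\setminus Y$ has at least two players after $P_i$. Move two such players from $X$ to $Y$, and move a player of $(Y\setminus X)\cap P_i$ from $Y$ to $X$. The resulting coalitions reach the thresholds $k_i$ and $k_m$ respectively. By the trade criterion the dimension is $\Omega(q_1^{m-1})$, which is the required order.

\smallskip
\emph{Upper bound.} Quantities of order $2^{n-n/m}n^{-m-1}$ are below the claimed bound. By Proposition~\ref{onelevel} we may therefore assume that all levels have at most $n/m+(m+1)\log_2n$ players. Then there are exactly $m$ levels, each with at least $n/m-m^2\log_2n$ players.

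Put $r=m^2+m+3$. Suppose that $X$ loses and $\sigma_j(X)\ge r$ for some $j<m$. Choose $F^-\supseteq X\cap P_j$, with at most $r$ extra elements, from the family of Lemma~\ref{code} on $P_j$. By Lemma~\ref{cell} with $Q=P_j\cup P_{j+1}$, the family $\mathcal L(X,F^-\cup P_{j+1})$ is a cell. It is determined by $F^-$, $X\setminus Q$ and $|X\cap Q|$. For each $j$ the number of such cells is
\[
O(2^{n-n_{j+1}}n^{2-r})=O(2^{n-n/m}n^{-m-1}).
\]

The model of a maximal losing coalition is determined by its first $m-1$ slacks. So at most $r^{m-1}$ models remain. Fix one of them, $(x_1,\ldots,x_m)$. Since $\binom{n_j}{x_j}=O(2^{n_j}/\sqrt n)$, its coalitions are covered by
\begin{equation}\label{lastfree}
O\bigl(2^{n-n_m}n^{-(m-1)/2}\bigr)
\end{equation}
cells $\mathcal L(X,P_m)$.

We construct a further cover for each $i<m$. Extend the longest Hamming code of length at most $n_m$ by free coordinates. This gives a code of covering radius $1$ on $P_m$ containing a proportion at most $2/n_m$ of all subsets. By averaging, some translate of this code has $O(2^{n_m}n^{-3/2})$ words whose sizes differ from $x_m$ by at most $1$.

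For $X$ with the given model, choose a word $C$ of this translate with $|C\triangle(X\cap P_m)|\le1$. Give weight $1$ to the players of $P_i$. Outside $P_i\cup P_m$, give weight $0$ to members of $X$ and weight $n+1$ to the others. On $P_m$ there are two cases.
\begin{itemize}
\item If $C\supseteq X\cap P_m$, use weight $1/(2n)$ on $C$ and $n+1$ on $P_m\setminus C$.
\item If $C\subsetneq X\cap P_m$, use weight $0$ on $C$ and $1-1/(2n)$ on $P_m\setminus C$.
\end{itemize}
Let $w(Y)\le w(X)$. As $w(X)<x_i+1$, we have $Y\setminus(P_i\cup P_m)\subseteq X$ and $|Y\cap P_i|\le x_i$. In the first case, either $|Y\cap P_i|=x_i$ and $|Y\cap P_m|\le x_m$, or $|Y\cap P_i|<x_i$ and $|Y\cap P_m|\le|C|\le x_m+1$. In the second case $|C|=x_m-1$, and $Y$ has at most $w(Y)+\frac12<x_i+2$ players in $(P_i\cup P_m)\setminus C$. In both cases $|Y\cap(P_i\cup P_m)|\le x_i+x_m$, and so $Y$ loses.

Thus $\{Y:w(Y)\le w(X)\}$ is a cell containing $X$. It depends only on $C$ and $X\setminus(P_i\cup P_m)$, so the number of these cells is
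\begin{equation}\label{otherfree}
O\bigl(2^{n-n_i}n^{-(m+1)/2}\bigr).
\end{equation}
The least of the $m$ bounds \eqref{lastfree} and \eqref{otherfree} is at most their geometric mean, which has the required order.
\end{proof}

\noindent\textbf{Codimension.}
\medskip

The \emph{codimension} is defined like the dimension, with unions of weighted games in place of intersections. A \emph{conjunctive} hierarchical game requires a winning coalition to reach all the thresholds $k_1<\cdots<k_{m-1}\le k_m$.

\begin{corollary}
The formulas of Theorems~\ref{main} and~\ref{fixed} also hold for the largest codimension of a conjunctive hierarchical game with $n$ players and at most $m$ levels.
\end{corollary}

\begin{proof}
In the dual of a game, a coalition wins if its complement loses in the original game. Duality exchanges dimension and codimension \citep{FM}. It also exchanges disjunctive and conjunctive hierarchical games that have a winning coalition, and preserves the least number of levels needed to represent them \citep{GHS}.
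\end{proof}

\section{A problem with an earlier upper bound}

Lemma~2 in the arXiv version of \cite{OS} concerns the game with $m$ levels of sizes $k,2k,\ldots,2k$ and thresholds $2,4,\ldots,2m$. It states that the dimension lies between $k^{m-1}$ and $k^m(2k-1)^{m-1}$. For $k=2$ this game is a majority hierarchy with $4m-2$ players. By Corollary~\ref{bounded} its dimension is $16^{m-o(m)}$, whereas the stated upper bound is less than $6^m$. That bound therefore fails for large $m$.

The bound was obtained by counting the coalitions with model $(1,2,\ldots,2)$, but these are not the only maximal losing coalitions. Already for $k=m=2$, three players of the second level form another one. The lower bound of O'Dwyer and Slinko, and their conclusion that the dimension can grow exponentially, are unaffected. Their Theorem~3, on polynomial growth with a bounded number of levels, should be read as a statement about their particular games. The worst case is exponential, as \cite{Kurz} showed and as Theorem~\ref{fixed} makes precise.

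\section{Conclusion and open questions}

We have determined the worst-case growth of dimension in disjunctive hierarchical games, including the leading constant in the logarithm of its ratio to $2^n$, for every bound on the number of levels. This gives a worst-case answer to the question of \cite{GHS}. Two questions remain.
\begin{itemize}
\item Can the dimension of every individual disjunctive hierarchical game be expressed, up to a factor polynomial in $n$, by a simple formula in its level sizes and thresholds?
\item What is the order of the error term in Corollary~\ref{bounded}, and are levels of size two optimal up to a polynomial factor?
\end{itemize}

\end{document}
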